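# The Welfare Ceiling of Fixed Decoding Orders in Mean-Field Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wu, Huang and Shi compared CDMA with NOMA in a mean-field power control game whose receiver decodes users in descending order of channel gain. We determine how much more equilibrium welfare a different order can deliver. We keep their model of perfect cancellation, and assume that users may stay silent and that the peak power limit does not bind.

At loads $\alpha\le1$, their order is optimal among all orders fixed in advance, provided every user has normalized SNR at least 7. This fails at load 1.3. For $\alpha\le 1$ and any gain density with finite mean and finite logarithmic moment, we find the exact supremum of the welfare over all fixed orders and noise levels. It is finite, whereas the cooperative optimum grows as $\ln\ln\mathrm{SNR}$.

Decoding in descending order of *received power* removes this ceiling. For every load, noise level and gain density with finite mean, that game has a unique equilibrium, which is within $3/4$ bit per user of the cooperative optimum. At sufficiently low noise, every transmitting user is also better off than under CDMA, which no fixed order achieves.

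## I. Introduction

A receiver that performs successive interference cancellation (SIC) must choose a decoding order. When the transmitters are selfish, the order affects both the interference they see and the powers they select.

Game-theoretic power control with a linear energy cost was studied for CDMA by Alpcan et al. [2]. Wu et al. [1] formulated a mean-field version for power-domain non-orthogonal multiple access (NOMA), with the strongest channel decoded first. For loads below one, their results give a unique equilibrium, higher welfare than CDMA, and a loss of rate for some users. In [1, Section V-A] they adopt this order as a benchmark and leave open whether an optimal order exists and how much it would gain.

Decoding orders have been designed for other games. Lai and El Gamal [3] let the base station announce a channel-dependent order to users with average power constraints. Bonneau et al. [4], Lasaulce et al. [5], and St. Jean and Jabbari [6] studied SIC with bits-per-joule utilities. The closest optimality result is [5, Proposition 8], which identifies the welfare-maximizing fixed order in such a game. There all users target the same SINR, so the interference at a given rank does not depend on who occupies the ranks.

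The game of [1] poses two further difficulties:

1. Reordering changes the equilibrium interference. Exchanging two adjacent users into strongest-first order can lower the welfare, so a pairwise exchange argument fails.
2. If the order depends on the powers, payoffs are discontinuous at ties, and the contraction argument of [1] does not apply.

Under Assumption 1 below, our contributions are as follows.

1. **Optimal fixed order.** Strongest-first is exactly optimal under an explicit condition on the load and the smallest gain (Theorem 1). Neither restriction can be dropped (Example 1).
2. **Lower bound on the loss.** For $\alpha\le1$ and gains with a finite logarithmic moment, the noiseless welfare of [1] is the exact ceiling for all fixed orders (Theorem 3). Every fixed order therefore loses $\ln\ln\mathrm{SNR}-O(1)$ nats per user against cooperation (Corollary 1).
3. **A rule that recovers the loss.** Ordering by received power has a unique equilibrium at every load (Theorem 2), within $3/4$ bit per user of the cooperative optimum (Theorem 4). At low noise it improves on CDMA user by user (Proposition 2).

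Several ingredients are borrowed. The subset inequality used in Theorem 4 is the polymatroid constraint of Tse and Hanly [7], written for a continuum. The double-logarithmic scale comes from equal-SINR cancellation with exponential power profiles, as in Viterbi [8]. Protecting each user from those who demand more is the principle of serial cost sharing, due to Moulin and Shenker [9].

Section II states the model. Sections III and IV analyze the two kinds of decoding rule. Sections V and VI compare social and individual outcomes, Section VII gives examples, and Section VIII concludes.

*Notations:* We write $x_+=\max(x,0)$. Utilities are in nats. Statements about users hold up to a null set, and integrals in $t$ without limits are over $(0,\alpha)$.

## II. Problem Formulation

### A. The uplink model

As in [1], the load $\alpha$ is the number of users per chip, and the channel gain $\theta>0$ has a density $f$. A user with power $a$ facing interference $\alpha z$ has utility
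$$\log_2\Big(1+\frac{\theta a}{N_0+\alpha z}\Big)-\beta a .$$
Previously decoded signals are canceled perfectly.

**Assumption 1.** $\mathbb E\theta<\infty$, and the feasible powers are $[0,E_{\max}]$ with $\kappa:=\beta E_{\max}\ln2\ge1$.

This assumption is in force throughout, and the simulations of [1] satisfy it. Put
$$\Gamma=\frac1{\beta N_0\ln 2},\qquad g=\Gamma\theta,\qquad r=\frac{\theta a}{N_0},\qquad I=1+\frac{\alpha z}{N_0}.$$
We call $g$ the normalized SNR, or simply the gain. The limit $\Gamma\to\infty$ means $N_0\to0$ with everything else fixed.

The utility in nats is $\ln(1+r/I)-r/g$, where $0\le r\le\kappa g$. Against a given $I$, the best response is $r=(g-I)_+$. It earns $\phi(g/I)$, where
$$\phi(v)=\ln v-1+1/v\quad(v\ge1),\qquad \phi(v)=0\quad(v<1).$$
For $t\in(0,\alpha)$, let $\theta(t)$ be the $t/\alpha$-quantile of $f$, and let $g(t)=\Gamma\theta(t)$.

### B. Decoding rules and equilibria

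*1) CDMA.* All users see the same level $I_c$, the unique solution of $I_c=1+\int(g-I_c)_+\,dt$.

*2) Fixed orders.* A fixed order is announced before powers are chosen. It is described by a measurable function $h$ on $(0,\alpha)$ with the same distribution as $g$. The user in position $t$ has gain $h(t)$ and suffers interference from the positions below $t$. Thus position $\alpha$ is decoded first, and the order of [1] is $h=g$.

The equilibrium is determined by the unique solution of
$$I'=(h-I)_+,\qquad I(0)=1. \tag{1}$$
Its total welfare is $W(h)=\int\phi(h/I)\,dt$, and its welfare per user is $J(h)=W(h)/\alpha$.

The functional $W$ is continuous on $L^1$. Indeed, Gronwall's inequality controls $I$ uniformly, and $\phi(h/I)$ is 1-Lipschitz in each argument when $I\ge1$.

*3) Received-power order.* Given a profile $r(t)$, where user $t$ has gain $g(t)$, define
$$H(\rho)=1+\int r\,\mathbf 1_{\{r\le\rho\}}\,dt,\qquad S(\rho)=\frac{\rho}{H(\rho)},\qquad R(\rho)=\ln(1+S(\rho)).$$
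A user received at power $\rho$ obtains rate $R(\rho)$. Users with equal received power interfere with each other. The profile is an equilibrium if $r(t)$ maximizes $R(\rho)-\rho/g(t)$ for almost every $t$.

Since $H$ is nondecreasing,
$$R(\rho')-R(\rho)<(\rho'-\rho)/g\qquad\text{whenever }\rho'>\rho\ge g. \tag{2}$$
Hence $r\le g$ in equilibrium, and the maximization may be taken over all $\rho\geq0$.

### C. The cooperative benchmark

Let $J_{\rm opt}$ be the supremum, over all orders $h$ and all powers $0\le\tilde r\le\kappa h$, of
$$\frac1\alpha\int\Big[\ln(1+\tilde s)-\frac{\tilde r}{h}\Big]dt,\qquad \tilde s(t)=\frac{\tilde r(t)}{1+\int_0^t\tilde r}. \tag{3}$$

## III. The Power Game with a Fixed Order

### A. The marginal cost of interference

Let $h$ be a step function. On each step, either $h>I$ throughout (an active step) or $h\le I$ throughout (a silent step). Put $x=(1-I/h)_+$. Define a continuous function $\mu$ by $\mu(\alpha)=0$ and
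$$\mu'=\frac{\mu}{1-x}-x\ \text{ on active steps},\qquad \mu'=0\ \text{ on silent steps}. \tag{4}$$

Call $h$ *regular* if no step has $I=h$. The function $\lambda=\mu/I$ solves $\lambda'=\lambda-x/I$ on active steps and is constant on silent ones. This is the adjoint equation of (1). For regular $h$, therefore, $-\lambda(t)$ is the derivative of the welfare of $(t,\alpha)$ with respect to $I(t)$.

Consequently, inserting users of gain $\gamma$ at position $t$ changes $W$, per unit mass, at the rate
$$\Pi(t)=\phi(\gamma/I)-\lambda(\gamma-I)_+=B(\xi)-\frac{\mu\,\xi}{1-\xi}, \tag{5}$$
where $\xi=(1-I/\gamma)_+$ and $B(\xi)=-\ln(1-\xi)-\xi$.

On $[0,1/4)$, define the increasing convex function
$$T(\mu)=\int_0^\mu\frac{dv}{1-2\sqrt v}=-\sqrt\mu-\tfrac12\ln(1-2\sqrt\mu).$$

**Lemma 1.** For every step function $h$, we have $0\le\mu<1/4$ and $T(\mu(t))\le\alpha-t$.

*Proof.* Solving the linear equation (4) backward gives $\mu\ge0$. The arithmetic–geometric mean inequality gives
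$$x-\frac{\mu}{1-x}\le1-2\sqrt\mu. \tag{6}$$
So, as $t$ decreases, $T(\mu)$ grows at rate at most one while $\mu<1/4$. Since $T$ diverges at $1/4$, that value is never reached. ∎

### B. Optimality of strongest-first decoding

Let $\alpha_0=\ln5-4/9\approx1.165$. For $g_{\min}>1$, consider the condition
$$\alpha+c\le\alpha_0,\qquad c:=\ln\frac{g_{\min}}{g_{\min}-1}. \tag{7}$$
It holds if $\alpha\le1$ and $g_{\min}\ge7$. At the load $\alpha=1/4$ simulated in [1], $g_{\min}\ge1.7$ suffices.

The function $\Pi$ need not be monotone. The next lemma shows that it is nevertheless never harmful to move a user all the way to its place in a sorted initial segment.

**Lemma 2.** Assume (7), and let $h\ge g_{\min}$ be a step function that is nondecreasing on $(0,t_1)$. Let $\gamma\ge g_{\min}$ satisfy $h\le\gamma$ on $(0,t_0)$ and $h\ge\gamma$ on $(t_0,t_1)$. Then $\Pi(t_0)\ge\Pi(t_1)$.

*Proof.* See Appendix A. ∎

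**Theorem 1.** Assume (7). Let $h\ge g_{\min}$ be integrable, with nondecreasing rearrangement $g$. Then $W(h)\le W(g)$. The gain distribution may have atoms.

*Proof.* Rearrangement is nonexpansive in $L^1$ and $W$ is continuous, so we may take $h$ to be a step function. We sort its steps by insertion.

Suppose $h$ is nondecreasing on $(0,a_1)$, and the next step $(a_1,a_1+\ell)$ has value $\gamma<h(a_1-)$. Choose $a_0$ so that $h\le\gamma$ on $(0,a_0)$ and $h>\gamma$ on $(a_0,a_1)$. For $0\le v\le\ell$, form $h_v$ by moving length $v$ of this step to position $a_0$. The intervening users then occupy $(t_0,t_1)=(a_0+v,a_1+v)$.

We claim that $h_v$ is regular for all but finitely many $v$. On the sorted segment $(0,t_1)$ we have $I<h_v$. Moreover,
$$\frac{d}{dv}I(t_1)=(\gamma-I(t_0))e^{-(t_1-t_0)}>(\gamma-I(t_1))_+,$$
because $h_v>\gamma$ on $(t_0,t_1)$. Hence both $I(t_1)$ and
$$I(a_1+\ell)=I(t_1)+(\gamma-I(t_1))_+\big(1-e^{-(\ell-v)}\big)$$
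increase strictly with $v$. So do all later values of $I$. Each step can therefore violate regularity for at most one $v$, proving the claim.

At the remaining values of $v$, formula (5) and Lemma 2 give
$$\frac d{dv}W(h_v)=\Pi(t_0)-\Pi(t_1)\ge0.$$
By continuity, $W(h_\ell)\ge W(h_0)$. Finitely many insertions sort $h$. ∎

## IV. The Power Game with Received-Power Ordering

Under this rule, a user who raises its power is decoded earlier and sees more interference. The rule uses neither $f$ nor $\beta$.

**Lemma 3.** Every equilibrium has the following properties.

(a) $r=0$ where $g\le1$. Where $g>1$, $r$ is positive and strictly increasing.

(b) $R$ is concave and strictly increasing, and $H$ is locally Lipschitz on $(0,\infty)$. Almost every transmitting user satisfies $R'(r(t))=1/g(t)$.

(c) For almost every $\rho>0$,
$$q(\rho):=(H+\rho)R'=1-\frac{\rho H'}{H}=\frac{\rho S'}{S}\in(0,1]. \tag{8}$$

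*Proof.* See Appendix B. ∎

**Theorem 2.** For every $\alpha>0$ and $\Gamma>0$, the received-power game has a unique equilibrium.

*Proof.* See Appendix C. ∎

Write $J_{\rm rp}$ for its welfare per user and $s(t)=S(r(t))$ for its SINR profile.

**Remark 1.** By Lemma 3(a), the order realized in this equilibrium is exactly the order of [1]. The two rules differ only in how they would treat a user who changed its power.

## V. Social Welfare Comparison

### A. The ceiling for fixed orders

Define
$$I_0(t)=\int_0^te^{-(t-\tau)}\theta(\tau)\,d\tau,\qquad \bar J=\frac1\alpha\int\phi\big(\theta(t)/I_0(t)\big)\,dt .$$

**Theorem 3.** Assume $\alpha<\alpha_0$ and $\mathbb E|\ln\theta|<\infty$. Then $\bar J<\infty$, and
$$\sup_{\Gamma>0}\ \sup_{h}J(h)=\lim_{\Gamma\to\infty}J(g)=\bar J,$$
where $h$ ranges over all fixed orders.

*Proof.* Finiteness follows from $I_0(t)\ge\frac t2e^{-\alpha}\theta(t/2)$ and the logarithmic moment.

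Let $W(h;n)$ denote the welfare when (1) starts from $I(0)=n\ge0$. Solutions do not cross, so $W(h;n)$ is nonincreasing in $n$. It is unchanged when $h$ and $n$ are scaled together. Since $I_0\le\theta$, the function $I_0$ is the solution for $h=\theta$ and $n=0$. Monotone convergence gives
$$W(g)=W(\theta;1/\Gamma)\uparrow W(\theta;0)=\alpha\bar J .$$

Now fix $\Gamma$, an order $h$, and $\varepsilon\in(0,1)$. Put $h_\varepsilon=\max(h,\varepsilon)$ and $g_\varepsilon=\max(g,\varepsilon)$. The modified users remain silent at noise level 1. For small $n>0$, condition (7) holds with $g_{\min}=\varepsilon/n$. Theorem 1 then yields
$$W(h)=W(h_\varepsilon;1)\le W(h_\varepsilon;n)\le W(g_\varepsilon;n)\le W(g_\varepsilon;0).$$

Let $t_\varepsilon$ be the measure of $\{g<\varepsilon\}$. At zero noise, users beyond $t_\varepsilon$ see at least as much interference under $g_\varepsilon$ as under $g$. Users before $t_\varepsilon$ see $\varepsilon(1-e^{-t})$. Therefore
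$$W(g_\varepsilon;0)\le\alpha\bar J-\int_0^{t_\varepsilon}\ln(1-e^{-t})\,dt .$$
The last integral vanishes as $\varepsilon\to0$. ∎

### B. Near-optimality of received-power ordering

**Theorem 4.** For every $\alpha>0$ and $\Gamma>0$,
$$0\le J_{\rm opt}-J_{\rm rp}\le0.51\text{ nat}<\tfrac34\text{ bit}.$$

*Proof.* By Lemma 3(a), the equilibrium is feasible in (3) with $h=g$. This gives the first inequality. For the second, we assign each user a social price per unit of SINR and show that its equilibrium SINR is nearly optimal at that price.

*Step 1: prices.* Take any $(h,\tilde r)$ in (3) and any measurable set $F$ of positions. Discarding the interference from outside $F$ and integrating gives
$$\int_F\tilde s\le\ln\Big(1+\int_F\tilde r\Big),$$
with equality for initial intervals. Set $\tilde Y(\gamma)=\int_{\{h\le\gamma\}}\tilde s$ and $Y(\gamma)=\int_{\{g\le\gamma\}}s$. Using $1/h=\int_h^\infty\gamma^{-2}d\gamma$ and then convexity of the exponential, we obtain
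$$\int\frac{\tilde r}h-\int\frac rg\ \ge\int_0^\infty\frac{e^{\tilde Y}-e^{Y}}{\gamma^2}\,d\gamma\ \ge\int p(h)\tilde s-\int p(g)s,$$
where
$$p(v)=\int_v^\infty \frac{e^{Y(\gamma)}}{\gamma^{2}}\,d\gamma=\frac1v+\int\frac{r}{\max(g,v)}\,dt.$$
The price integrals are finite because $p(v)\le H(\infty)/v$. Since $h$ and $g$ have the same distribution,
$$J_{\rm opt}-J_{\rm rp}\le\frac1\alpha\int\delta\,dt,\qquad \delta=\max_{\sigma\ge0}\Big[\ln\frac{1+\sigma}{1+s}-p(g)(\sigma-s)\Big]. \tag{9}$$
A silent user has $p(g)\ge1$, so its $\delta$ is zero.

*Step 2: bounds on the price.* By Lemma 3(b), a transmitting user has $p(g)=P(r)$, where
$$P(\rho)=H(\rho)R'(\rho)+A(\rho),\qquad A(\rho)=\int_\rho^\infty R'\,dH.$$
The function $P$ is nonincreasing, since $dP=H\,dR'\le0$.

Use $w=1/(1+S)\in(0,1)$ as the independent variable. By (8),
$$P=qw+A,\qquad A=\int_0^w\frac{1-q}{1-w'}\,dw'\le-\ln(1-w). \tag{10}$$
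In particular $dA/dw\ge1-q=1-(P-A)/w$, that is,
$$\frac{d}{dw}\frac Aw\ge\frac1w-\frac P{w^2}.$$

Suppose $P=P_0<w_0$ at some point $w_0$. We have $P\le P_0$ for $w\le w_0$, so integration over $[P_0,w_0]$ gives
$$\frac{P_0}{w_0}\ge\frac{A(w_0)}{w_0}\ge\ln\frac{w_0}{P_0}-1+\frac{P_0}{w_0}.$$
Thus $P_0\ge w_0/e$. Together with (10), this shows that $\zeta=P/w$ always satisfies
$$\frac1e\le\zeta\le1+L(1-w),\qquad L(k):=\frac{-\ln k}{1-k}=\int_0^1\frac{dv}{v+k(1-v)}. \tag{11}$$

*Step 3: the loss per user.* If $\zeta\le1$, then $\delta=\zeta-1-\ln\zeta\le1/e$.

If $\zeta>1$, the maximizer in (9) has $\sigma<s$. Put $k=(s-\sigma)/(1+s)\in(0,1-w]$. As $L$ is decreasing,
$$\delta=\ln(1-k)+\zeta k\le\Lambda(k):=\ln(1-k)+k+kL(k).$$
The integral in (11) shows that $kL(k)$ is concave, so $\Lambda$ is concave. Direct evaluation gives $\Lambda(0.45)<0.506$ and $|\Lambda'(0.45)|<0.004$. The tangent line at $0.45$ therefore gives $\Lambda<0.51$ on $(0,1)$. ∎

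### C. The unbounded loss of every fixed order

**Corollary 1.** Assume $\mathbb E|\ln\theta|<\infty$. For each fixed $\alpha>0$, both $J_{\rm rp}$ and $J_{\rm opt}$ equal
$$\ln\ln\Gamma-\ln\alpha+o(1)\qquad(\Gamma\to\infty).$$
If $\alpha<\alpha_0$, then
$$J_{\rm rp}-\sup_hJ(h)=\ln\ln\Gamma-\ln\alpha-\bar J+o(1).$$

*Proof.* In (3), $\int\tilde s=\ln(1+\int\tilde r)\le\ln(1+\alpha\kappa\Gamma\,\mathbb E\theta)$. Jensen's inequality gives the upper bound on $J_{\rm opt}$.

In the received-power equilibrium, $S$ increases continuously from $0$ to $\infty$. Hence $\ln H(\rho)=\int_{\{r\le\rho\}}s\,dt\le\alpha S(\rho)$, or
$$\rho\le S(\rho)e^{\alpha S(\rho)}. \tag{12}$$
A user can thus obtain any SINR $\sigma$ with received power at most $\sigma e^{\alpha\sigma}$. Its equilibrium utility satisfies
$$U\ge\ln(1+\sigma)-\sigma e^{\alpha\sigma}/g\qquad\text{for all }\sigma\ge0. \tag{13}$$

Fix $\varepsilon\in(0,1/2)$ and take $\sigma=(1-2\varepsilon)\alpha^{-1}\ln\Gamma$. The cost term in (13) tends to zero uniformly over $\theta\ge\Gamma^{-\varepsilon}$. The other users have nonnegative utility and form a fraction at most $\mathbb E|\ln\theta|/(\varepsilon\ln\Gamma)$. Therefore
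$$J_{\rm rp}\ge\ln\ln\Gamma-\ln\alpha+\ln(1-2\varepsilon)-o(1).$$
Letting $\varepsilon\to0$ proves the first claim. The second follows from Theorem 3. ∎

## VI. Individual Behaviors at the Equilibrium

Proposition 2 of [1] says that strongest-first decoding cannot raise every user's rate above its CDMA value. The same obstruction applies to all fixed orders.

**Proposition 1.** Suppose a positive mass of users has $g>1$. At every load and under every fixed order, a positive mass of users has strictly lower rate and utility than under CDMA.

*Proof.* Here $I_c>1$. Suppose $I(\alpha)\le I_c$. Then $(h-I)_+\ge(h-I_c)_+$ everywhere. The inequality is strict almost everywhere on $\{I'>0\}$, which has positive measure. Integration gives $I(\alpha)>I_c$, a contradiction.

Thus $I(\alpha)>I_c$, and a positive mass of users has $h>I>I_c$. Each of them loses both rate and utility. ∎

**Proposition 2.** Fix $f$ and $\alpha>0$. For all sufficiently large $\Gamma$, every user with $g>1$ has strictly higher rate and utility under received-power ordering than under CDMA. All other users are silent under both rules.

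*Proof.* We have $I_c\ge c_0\Gamma$, where $c_0>0$ solves $c_0=\alpha\mathbb E(\theta-c_0)_+$.

By (10), $\int_{\{r>\rho\}}r/g\,dt=A(\rho)\le1/S(\rho)$. Since $r\le g$, for any $M>0$,
$$H(\infty)\le1+\alpha\rho+\frac{\Gamma M}{S(\rho)}+\alpha\Gamma\,\mathbb E\big[\theta\mathbf 1_{\{\theta>M\}}\big].$$
Take $\rho=\sqrt\Gamma$, so that $S(\rho)\to\infty$ by (12). Letting $\Gamma\to\infty$ and then $M\to\infty$ shows that $H(\infty)=o(\Gamma)$. In particular, $H(\infty)<I_c/e$ for large $\Gamma$.

Every user can guarantee the utility $\phi(g/H(\infty))$, so
$$U\ge\ln\big(g/H(\infty)\big)-1>\ln(g/I_c).$$
Also $U>0$ when $g>1$, by (13). The user's utility therefore exceeds its CDMA *rate* $(\ln(g/I_c))_+$. Under both rules a rate is at least the corresponding utility, so both claims follow. ∎

## VII. Examples

**Example 1 (Theorem 1 needs both restrictions).** Fix $\gamma>1$ and $a\in(0,\alpha)$. Let $h=\gamma$ on $(0,a)$, so that $\xi(a)=(1-1/\gamma)e^{-a}$. Suppose
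$$\xi(a)<\tfrac12,\qquad T(\xi(a)^2)<\alpha-a. \tag{14}$$

On $(a,\alpha)$, set $\nu(t)=T^{-1}(\alpha-t)$, solve $I'=(\nu^{-1/2}-1)I$, and put $h=I/\sqrt\nu$. This $h$ is integrable, because $\nu\sim\alpha-t$ near $\alpha$. It is nondecreasing, because $h(a+)>2I(a)>\gamma$. Equation (4) gives $\mu=\nu$ on $(a,\alpha)$, so $\mu(a)>\xi(a)^2$. Users in $(a,\alpha)$ remain active under small perturbations, so (5) remains valid.

Raise the gain on $(a-\varepsilon,a)$ to $(1+\varepsilon)\gamma$. For small $\varepsilon$, the profile is still sorted and $\mu>x\xi$ on that interval. Identity (16) in Appendix A gives $\Pi(a)>\Pi(a-\varepsilon)$. Moving a small mass of gain-$\gamma$ users past the interval therefore strictly improves on strongest-first. By continuity of $W$, the improvement survives adding a small multiple of $t$ to the sorted profile, which gives the gains a density.

Condition (14) holds in two cases:

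- $\alpha=1.3$ and $a=1$, however large $\gamma$ is, since $T(e^{-2})<0.298$.
- Any $\alpha>0$, with $a=\alpha/2$ and $\gamma$ close to 1.

**Example 2 (Rayleigh fading).** Let $\theta$ be exponential with mean one. Then $\theta(t)\ge t/\alpha$, and Jensen's inequality gives $I_0(t)\ge t^2e^{-t/3}/(2\alpha)$. Also $I_0/\theta\le t$ and $\mathbb E\ln\theta=-0.5772\ldots$, so
$$\bar J\le\ln(1/\alpha)+1.116+2\alpha/3 .$$
At $\alpha=1/4$, no fixed order reaches **3.9 bits** per user at any SNR.

Now take $\Gamma=10^6$ and apply (13) with $\sigma=24$ to the users with $\theta\ge0.01$. Since $24e^6<10^4$,
$$J_{\rm rp}\ge e^{-0.01}\ln25-0.01\int_{0.01}^\infty \frac{e^{-\theta}}{\theta}\,d\theta>3.13\text{ nats},$$
which exceeds **4.5 bits**.

## VIII. Conclusion

At the loads considered in [1], and under the moment and power assumptions above, no fixed order can exceed the noiseless welfare of strongest-first decoding. Letting the order respond to received power gains an unbounded, though slowly growing, amount as the noise vanishes. It leaves less than $3/4$ bit per user for any further choice of orders and powers.

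These statements concern the mean-field game, in which the population limit is taken before the noise limit. We do not claim that received-power ordering beats the fixed order at low SNR, or that the constant $0.51$ is sharp. The load at which strongest-first first ceases to be optimal for uniformly large gains lies between $1.16$ and $1.30$, and its exact value remains open.

## Appendix A: Proof of Lemma 2

All steps in $(0,t_1)$ are active. While $\xi>0$, define $D(t)=-\ln\xi(t)-t-c$. On $(0,t_0)$ we have $I'\le\gamma-I$. Hence $\xi(t_0)\ge e^{-t_0-c}$, that is, $D(t_0)\le0$. Lemma 1 and (7) give
$$-\ln\xi+T(\mu)\le\alpha_0+D. \tag{15}$$

On $(t_0,t_1)$, while $\xi>0$, we have $x\ge\xi$ and $\xi'=-(1-\xi)x/(1-x)$. Differentiating with (4),
$$D'=\frac{x-\xi}{\xi(1-x)}\ge0,\qquad \Pi'=\frac{\xi}{1-\xi}(\mu-x\xi)D'. \tag{16}$$
Consequently
$$\Pi'\le\frac{\xi}{1-\xi}(\mu-\xi^2)D'=(b(\xi)-\Pi)D',\qquad b(\xi):=B(\xi)-\frac{\xi^3}{1-\xi}. \tag{17}$$
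Once $\xi$ reaches zero, $\Pi$ stays at zero.

Since $b'(\xi)=\xi(1-4\xi+2\xi^2)/(1-\xi)^2$,
$$\max b=b(1-1/\sqrt2)<0.0182<\pi_0:=B(3/5)-\tfrac8{27}=0.01999\ldots$$
By (17), $\Pi$ cannot increase while $\Pi\ge\pi_0$. This proves the lemma when $\Pi(t_0)\ge\pi_0$. If $\xi(t_1)\ge1/2$, the lemma follows from (17) and $\mu<1/4$.

It remains to exclude the possibility that $\Pi(t_0)<\pi_0$ and $\xi(t_1)<1/2$. Put
$$m(\xi)=\frac{(1-\xi)(B(\xi)-\pi_0)}{\xi},$$
so that $\Pi<\pi_0$ is equivalent to $\mu>m(\xi)$. The constants were chosen so that
$$m(3/5)=\tfrac{16}{81},\qquad-\ln\tfrac35+T(\tfrac{16}{81})=\alpha_0,\qquad T'(\tfrac{16}{81})=9. \tag{18}$$

*Case 1: $\xi(t_0)\le3/5$.* We have $\xi(t_0)\ge e^{-\alpha_0}>0.3$. On $[0.3,0.6]$, the power series of $B$ gives $0<m(\xi)\le\xi/2-\xi^2/6<1/4$. By (6),
$$\xi m'(\xi)=\xi-\frac{m}{1-\xi}\le1-2\sqrt m .$$
Thus $-\ln\xi+T(m(\xi))$ is nonincreasing on this interval, and by (18) it is at least $\alpha_0$. Since $\mu>m(\xi)$ at $t_0$, we get $-\ln\xi+T(\mu)>\alpha_0$ there. This contradicts (15).

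*Case 2: $\xi(t_0)>3/5$.* Choose $t_2\in(t_0,t_1)$ with $\xi(t_2)=3/5$, and let $d=D(t_2)-D(t_0)$. Then $d\ge0$ and $D(t_2)\le d$.

As $T(0.24)>1.4>\alpha$, Lemma 1 gives $\mu<0.24$. On $(t_0,t_2)$ we therefore have $\xi^2-\mu>1/9$ and $\xi/(1-\xi)\ge3/2$. Inequality (17) yields
$$B(3/5)-\tfrac32\mu(t_2)=\Pi(t_2)<\pi_0-\tfrac32\cdot\tfrac d9 .$$
Hence $\mu(t_2)>16/81+d/9$. By convexity of $T$ and (18), $-\ln\xi+T(\mu)>\alpha_0+d$ at $t_2$. This again contradicts (15). ∎

## Appendix B: Proof of Lemma 3

(a) Adding the optimality inequalities of two users shows that $r$ is nondecreasing. No positive power $\rho$ is chosen by a positive mass of users. Otherwise $H(\rho-)<H(\rho)$, and those users would gain by a slight reduction. So $H$ is continuous, and $r$ is strictly increasing where positive.

We have $R(\rho)\le\ln(1+\rho)$, and $R(\rho)/\rho\to1$ as $\rho\to0$. A user therefore transmits exactly when $g>1$.

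(b) Let $\Sigma$ be the closure of the set of positive powers chosen. At each chosen power, optimality provides an affine majorant of $R$ that touches it there, with slope in $[0,1]$. By taking limits, the same holds at every point of $\Sigma$. Off $\Sigma$, $H$ is locally constant and $R$ is locally strictly concave.

If $R$ fell below one of its chords, then $R$ minus that chord would have a negative interior minimum. A touching affine majorant rules this out on $\Sigma$, and strict concavity rules it out off $\Sigma$. Hence $R$ is concave.

Because $H$ is bounded, $R\to\infty$. Thus $R$ is strictly increasing, with positive one-sided derivatives. It follows that $H=\rho/(e^R-1)$ is locally Lipschitz on $(0,\infty)$. The positive powers have mass density $H'(\rho)/\rho$, so almost every transmitting user sits at a point where $R$ is differentiable. Its first-order condition is $R'=1/g$.

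(c) Differentiate $R=\ln(1+\rho/H)$ and $S=\rho/H$, and use $R'>0$ and $H'\ge0$. ∎

## Appendix C: Proof of Theorem 2

*Existence.* We use Schmeidler's theorem [10]. It states that a nonatomic game with finitely many actions has a pure equilibrium if payoffs are measurable in the player and depend on the opponents only, and continuously, through the mass choosing each action.

Apply it with the actions $\{0,1/n,\dots,n\}$ and no power cap. We obtain equilibria $r_n$ with interference functions $H_n$. They are nondecreasing as in Appendix B, and $r_n\le g+1$ by (2). By Helly's selection theorem and dominated convergence, a subsequence converges almost everywhere and in $L^1$ to a nondecreasing $r$.

Suppose $r=\rho>0$ on an interval. Choose $t<t'$ inside it, outside all exceptional null sets. User $t'$ sees interference at least $1+\int_0^{t'}r_n$. By deviating to grid points tending to some $\rho'<\rho$, it would eventually see at most $1+\int_0^tr_n$. Letting $n\to\infty$ and then $\rho'\uparrow\rho$ in its optimality inequality gives $\int_0^{t'}r\le\int_0^tr$, which is false.

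So the distribution of $r$ has no positive atoms. Dominated convergence now gives $H_n(\rho_n)\to H(\rho)$ whenever $\rho_n\to\rho$. All optimality inequalities pass to the limit, and (2) shows that $r$ is feasible.

*Uniqueness.* Take an equilibrium $r$ to be right-continuous, and set $r(\alpha)=s(\alpha)=\infty$. Let $y(t)=\ln(1+\int_0^tr)$, so that $y'=s$. For transmitting users, define
$$Q(t)=q(r(t))=e^{y}(1+s)/g .$$
By (8), the mass density of powers is $(1-q)/(\rho S)$, while $-(1/S)'=q/(\rho S)$. Hence $Q<1$ almost everywhere. For a transmitting user $t$ and any $t'\in(t,\alpha]$, it follows that
$$\frac1{s(t)}-\frac1{s(t')}\ge\int_t^{t'}\frac{Q}{1-Q}\,d\tau, \tag{19}$$
with equality if $q<1$ almost everywhere on $(r(t),r(t'))$.

We claim that equality holds whenever $\operatorname{ess\,sup}_{(t,t')}Q<1$. Suppose $q(\rho)=1$ at some $\rho\in(r(t),r(t'))$. Let $\tau=\sup\{u:r(u)<\rho\}\in(t,t']$ and $a=r(\tau-)$. Then $H$ is constant on $[a,\rho]$, so the right derivative of $R$ at $a$ is $1/(H(a)+a)$. By concavity, $R'$ is at least this value to the left of $a$. Therefore $Q(u)\to1$ as $u\uparrow\tau$, which proves the claim.

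Now take two equilibria, and suppose $y_1>y_2$ somewhere. They have the same transmitting users, and $y_1(0)=y_2(0)$. So there is a transmitting user $t$ with
$$\eta:=y_1(t)-y_2(t)>0,\qquad s_1(t)>s_2(t).$$
Let $(t,t')$ be the maximal interval on which $s_1>s_2$. It is nonempty by right-continuity. On this interval $Q_2\le e^{-\eta}Q_1\le e^{-\eta}$, so (19) is an equality for the second equilibrium. Subtracting gives
$$\frac1{s_2(t')}-\frac1{s_1(t')}\ge\frac1{s_2(t)}-\frac1{s_1(t)}>0 .$$
If $t'=\alpha$, the left side is zero, a contradiction. If $t'<\alpha$, right-continuity contradicts the maximality of the interval. By symmetry $y_1=y_2$, and so $r_1=r_2$. ∎
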